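# Sharp stationarity and mixing conditions for quantile GARCH processes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a necessary and sufficient condition for the quantile GARCH(1,1) model to have a strictly stationary solution with a finite fractional moment. The persistence coefficient may tend to one at extreme quantile levels. In that case the Lyapunov exponent is never negative, and the classical criterion is unavailable. Nevertheless, a single threshold in the size of the ARCH coefficient separates stationarity with fractional moments from exponential explosion. Stationarity also implies an explicit integral bound with an absolute constant. Consequently, if the persistence approaches one linearly, the process explodes however small the ARCH coefficient is. Absolute regularity is established under mild smoothness and integrability conditions, and its rate is geometric exactly when the persistence is bounded away from one. For smooth models with Lipschitz persistence, strict stationarity alone implies a fractional moment and geometric $\beta$-mixing.

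## 1 Introduction

Inference for GARCH models rests on three facts. A strictly stationary solution exists if and only if a Lyapunov exponent is negative (Nelson, 1990; Bougerol and Picard, 1992). That solution has a finite fractional moment (Berkes et al., 2003). Under mild conditions on the innovations, it is geometrically $\beta$-mixing (Francq and Zakoïan, 2006).

In risk management, conditional quantiles are often modeled directly by the CAViaR recursions of Engle and Manganelli (2004), with separate coefficients at each level $\tau$. Imposing the symmetric absolute value recursion at all levels gives
$$Q_\tau(y_t\mid\mathcal F_{t-1})=\omega(\tau)+\alpha_1(\tau)\sum_{j=1}^\infty\beta_1(\tau)^{j-1}|y_{t-j}|,\qquad\tau\in(0,1),\tag{1.1}$$
where $\mathcal F_t=\sigma(y_t,y_{t-1},\dots)$. This is the quantile GARCH(1,1) model of Zhu, Tan, Zheng and Li (2023). With i.i.d. standard uniform $U_t$, it is generated by
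$$y_t=\omega(U_t)+\alpha_1(U_t)\sum_{j=1}^\infty\beta_1(U_t)^{j-1}|y_{t-j}|.\tag{1.2}$$

As far as we know, none of the three facts has been established for (1.2). Zhu et al. (2023) prove a sufficient condition for stationarity by the method of Douc et al. (2008). They assume mixing in their theory of composite quantile regression and leave its proof open in their Remark 4.1. Hecq and Sun (2021) discuss stability conditions for CAViaR data generating processes. For general nonnegative random-coefficient AR($\infty$) equations, Maillard and Wintenberger (2022) give exact criteria for the first and second moments, but their necessary and sufficient conditions for fractional moments do not meet. The ARCH($\infty$) results of Kazakevičius and Leipus (2002, 2003) and Fryzlewicz and Subba Rao (2011) concern deterministic lag weights. In (1.2) the decay rate of the weights is redrawn at every date, so the state is infinite dimensional and the memory length $1/\{1-\beta_1(U_t)\}$ can be unbounded.

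This paper makes three contributions. First, we show that strict stationarity forces
$$\int_0^1\frac{\min\{|\alpha_1(\tau)|,1\}}{1-\beta_1(\tau)}\,d\tau\le9 .$$
A quantile autoregression can have a unit root over a whole range of levels and remain stationary (Koenker and Xiao, 2006). By contrast, a Lipschitz $\beta_1$ that merely tends to one at an endpoint makes (1.2) explosive.

Secondly, as our main result, we characterize exactly when a stationary solution with a fractional moment exists. This is the setting of all the limit theorems in Zhu et al. (2023). The exponent is identically zero on this region when $\sup\beta_1=1$, so the task is to rule out an intermediate phase with subexponential growth. The closest result we know is that of Mourrat (2012), who shows that the partition functions of the random pinning model are summable inside the delocalized phase. There the lag weights are deterministic and the proof uses quenched large deviations. Our proof rests instead on an inequality that exploits the exponential form of the random weights (Lemma B.3).

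Thirdly, we prove $\beta$-mixing with rates, which resolves the mixing problem of Zhu et al. (2023). We also answer the question in their Remark 2.2 of when the quantiles (1.1) do not cross.

Section 2 sets up the model. Sections 3 and 4 treat stationarity and mixing, and Section 5 concludes. All proofs are in the Appendix. We write $I(\cdot)$ for an indicator and $E[X;A]=E[XI(A)]$. The positive constants $c$ and $C$ may change from line to line.

## 2 The quantile GARCH(1,1) model

### 2.1 Monotonicity

A *stationary solution* is a process satisfying (1.2) such that $\{(y_t,U_t)\}$ is strictly stationary and $U_t$ is independent of $\{(y_j,U_j):j<t\}$. It has a *fractional moment* if $E|y_t|^s<\infty$ for some $s>0$.

**Assumption 1.** The functions $\omega,\alpha_1:(0,1)\to\mathbb R$ are continuous and strictly increasing, with $\omega(0.5)=\alpha_1(0.5)=0$. The function $\beta_1:(0,1)\to(0,1)$ is continuous.

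**Assumption 2.** $\beta_1$ is nonincreasing on $(0,0.5]$ and nondecreasing on $[0.5,1)$.

Zhu et al. (2023) note that Assumption 2 prevents quantile crossing, but they do not impose it. It is in fact necessary.

**Theorem 2.1.** *Suppose Assumption 1 holds and $\{y_t\}$ is a stationary solution whose distribution has unbounded support. Then the right side of (1.1) is almost surely nondecreasing in $\tau$ if and only if Assumption 2 holds.*

The support is unbounded whenever $\omega$ or $\alpha_1$ is. Assumptions 1 and 2 are in force from now on.

### 2.2 Impulse responses and the Lyapunov exponent

Put $w_t=|\omega(U_t)|$, $a_t=|\alpha_1(U_t)|$, $b_t=\beta_1(U_t)$ and $L_t=1/(1-b_t)$. We omit the subscript for a generic copy. Let $\underline b=\beta_1(0.5)$ and $\bar b=\sup\beta_1\le1$. Then $y_t=\operatorname{sgn}(U_t-0.5)X_t$, where
$$X_t=w_t+a_t\sum_{j\ge1}b_t^{j-1}X_{t-j}.\tag{2.1}$$
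Define the response to a unit impulse at time $k$, and its discounted sum, by
$$Z_{k,k}=1,\qquad Z_{k,t}=a_t\sum_{i=k}^{t-1}b_t^{t-1-i}Z_{k,i},\qquad S_{k,t}(z)=\sum_{i=k}^tz^{t-i}Z_{k,i}.$$
Write $Z_t=Z_{0,t}$ and $S_t=S_{0,t}$. The array $S_{k,t}(\bar b)$ is submultiplicative; see (A.2). Moreover,
$$\prod_{t=1}^n(\underline b+a_t)\le S_n(\bar b)\le\prod_{t=1}^n(\bar b+a_t).$$
By the subadditive ergodic theorem (Kingman, 1968), almost surely
$$\gamma=\lim_{n\to\infty}n^{-1}\log S_n(\bar b)=\inf_nn^{-1}E\log S_n(\bar b),$$
with $\gamma=\infty$ if $E\log^+a=\infty$. For constant $\beta_1$ this is Nelson's exponent $E\log(b+a)$.

Let $\gamma(\lambda)$ be the exponent when $\alpha_1$ is replaced by $\lambda\alpha_1$. It is nondecreasing and tends to infinity with $\lambda$, so
$$\lambda_c=\sup\{\lambda\ge0:\gamma(\lambda)\le0\}$$
is finite. Since $\gamma(\lambda)\ge\log\bar b$, the exponent is never negative when $\bar b=1$.

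## 3 Strict stationarity

### 3.1 An explicit necessary condition

**Theorem 3.1.** *If a stationary solution exists, then $\gamma\le0$. If $\gamma\le0$, then*
$$\int_0^1\frac{\min\{|\alpha_1(\tau)|,1\}}{1-\beta_1(\tau)}\,d\tau\le9\qquad\text{and}\qquad\int_0^1\frac{d\tau}{1-\beta_1(\tau)}<\infty .$$

No moment is assumed here. For example, take any stationary model and let $\beta_1$ rise linearly to one on $(1-10^{-6},1)$. The modified model has $\gamma(\lambda)>0$ for every $\lambda>0$.

### 3.2 Necessary and sufficient conditions

Consider the integrability condition
$$\int_0^1\Big\{|\omega(\tau)|^r+\frac{|\alpha_1(\tau)|^r}{1-\beta_1(\tau)}\Big\}d\tau<\infty\quad\text{for some }r\in(0,1],\tag{3.1}$$
and define
$$\kappa_n(s)=\sum_{i=0}^nE(Z_i^s)\,E\Big[\frac{a^sb^{s(n-i)}}{1-b^s}\Big].$$

**Theorem 3.2.** *The following statements are equivalent.*

*(i) There is a stationary solution with a fractional moment.*

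*(ii) Condition (3.1) holds and $\lambda_c>1$.*

*(iii) Condition (3.1) holds and $\Pr(\sup_tZ_t<\infty)>0$.*

*(iv) $E(w^s)<\infty$ and $\kappa_n(s)<1$ for some $s\in(0,1]$ and $n\ge0$.*

*In this case the only stationary solution with a fractional moment is the ergodic process*
$$y_t=\operatorname{sgn}(U_t-0.5)\sum_{k\le t}w_kZ_{k,t}.\tag{3.2}$$

**Corollary 3.1.** *Suppose (3.1) holds, and replace $\alpha_1$ by $\lambda\alpha_1$ in (1.2).*

*(i) If $0<\lambda<\lambda_c$, there is a stationary solution with a fractional moment.*

*(ii) If $\lambda=\lambda_c$, there is no such solution.*

*(iii) If $\lambda>\lambda_c$, there is no stationary solution, and from any initial values $\limsup_tt^{-1}\log|y_t|\ge\gamma(\lambda)>0$ almost surely.*

*Moreover, $\lambda_c>0$ and*
$$\int_0^1\frac{\lambda_c|\alpha_1(\tau)|}{1-\beta_1(\tau)}\,d\tau>1,\qquad\int_0^1\frac{\min\{\lambda_c|\alpha_1(\tau)|,1\}}{1-\beta_1(\tau)}\,d\tau\le9 .$$

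**Remark 3.1 (Relation to earlier conditions).** The case $n=0$ of (iv) is the condition for $s\le1$ in Theorem 2.1 of Zhu et al. (2023). For general $n$, it is the fractional moment criterion of Derrida et al. (2009), adapted to random weights. Its sufficiency is routine, and what is new is its necessity. The strict inequality in Corollary 3.1 shows that the integrated model, with $\int|\alpha_1|/(1-\beta_1)=1$, is stationary under (3.1). This parallels Nelson (1990) and Kazakevičius and Leipus (2003).

For Lipschitz persistence, as in Assumption 5 of Zhu et al. (2023), the classical criterion holds without any moment qualification.

**Theorem 3.3.** *Suppose that $\beta_1$ is Lipschitz on $(0,1)$ or that $\bar b<1$. A stationary solution exists if and only if $\gamma<0$ and $E\log^+w<\infty$. In that case $\bar b<1$ and the solution is unique. It has a fractional moment if $E(w^r+a^r)<\infty$ for some $r>0$.*

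## 4 Mixing properties

Let $\alpha(n)\le\beta(n)$ be the strong mixing and absolute regularity coefficients between $\sigma(y_t:t\le0)$ and $\sigma(y_t:t\ge n)$. Let $\Delta(\tau)=\min\{\tau,|\tau-0.5|,1-\tau\}$, and let dots denote derivatives.

**Assumption 3.** On $(0,0.5)\cup(0.5,1)$ the coefficient functions are twice continuously differentiable. For some $p>0$, $\dot\omega\ge c\Delta^p$ and $|\ddot\omega|+|\ddot\alpha_1|+|\ddot\beta_1|\le C\Delta^{-p}$.

This allows normal and Tukey-lambda quantile functions, and it holds for every simulation design of Zhu et al. (2023).

**Theorem 4.1.** *Suppose Assumption 3 holds, and let $\{y_t\}$ be a stationary solution with a fractional moment.*

*(i) If $\bar b<1$, then $\beta(n)\le Ce^{-cn}$.*

*(ii) If $E(L\log L)<\infty$, then $\beta(n)\to0$. If $\Pr(L>x)=O(x^{-\nu})$ with $\nu>1$, then $\beta(n)=O(n^{1-\nu}\log^\nu n)$.*

*(iii) $\liminf_n\alpha(n)^{1/n}\ge\bar b$. Hence the mixing rate is geometric if and only if $\bar b<1$.*

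Stationarity already gives $E(L)<\infty$, so the first part of (ii) asks for only one more logarithm. Assumption 6 of Zhu et al. (2023) follows from (i), and from (ii) when $\nu>2$.

**Corollary 4.1.** *Suppose Assumption 3 holds and $\beta_1$ is Lipschitz. A stationary solution exists if and only if $\gamma<0$. It is then unique, has a fractional moment, and is geometrically $\beta$-mixing.*

**Remark 4.1 (Unit persistence in the tails).** Let $\Phi$ be the standard normal distribution function, and take
$$\omega=0.1\Phi^{-1},\qquad\alpha_1=\lambda\Phi^{-1},\qquad\beta_1(\tau)=1-0.2\{4\tau(1-\tau)\}^{1/\nu}.$$
If $0<\nu\le1$, the process explodes for every $\lambda>0$. If $\nu>1$, it is stationary below a positive threshold and explodes above it. Below the threshold, $\beta(n)=O(n^{1-\nu}\log^\nu n)$, but the rate is not geometric.

## 5 Conclusion and discussion

We have determined the region in which the quantile GARCH(1,1) model has a stationary solution with a fractional moment, and we have established its mixing properties. For smooth coefficient functions with Lipschitz persistence, the stationarity, moment and mixing assumptions used for inference all reduce to $\gamma<0$.

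Three questions remain open. First, when $\bar b=1$, we do not fully determine when there is a stationary solution with no moment at all. This can happen only if $\lambda_c=1$ or (3.1) fails. Secondly, the polynomial rate in Theorem 4.1 is not claimed to be optimal. Lastly, higher-order and threshold models would need an extension of Lemma B.3.

# Appendix

Section A fixes notation and Section B contains the proofs. Lemmas B.1–B.5 are stated and proved in Section B.5, and they do not rely on the theorems.

## A Notation

Let $v=\log(1/b)$ and $\mathcal G_t=\sigma(U_1,\dots,U_t)$. For $s\in(0,1]$ we freely use the subadditivity of $x^s$ and the bounds
$$1/v\le L\le1+1/v,\qquad L\le1/(1-b^s)\le L/s .$$
Since $L$ is bounded for $U\in[1/4,3/4]$ and $a$ is bounded below elsewhere, there is $K_0$ such that
$$a\ge c\quad\text{on }\{L>K_0\}.\tag{A.1}$$
Thus (3.1) gives $E(a^sL)<\infty$ for $0\le s\le r$. Define
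$$R_{k,t}=S_{k,t}(1),\quad R=R_{0,\infty},\quad\chi(s)=\sum_{t\ge0}E(Z_t^s),\quad T(H)=\inf\{t\ge1:Z_t>e^H\}.$$

**Basic relations.** We have $S_{k,t}=A_t\cdots A_{k+1}1$, where $(A_tS)(z)=zS(z)+a_tS(b_t)$. These operators preserve order on $[0,z']$ whenever $\bar b\le z'\le1$. Also $S_{k,t}(0)=Z_{k,t}$. Hence, for $k\le m\le u$ and $z\le z'$,
$$Z_{k,m}Z_{m,u}\le Z_{k,u},\qquad S_{k,u}(z)\le S_{k,m}(z')S_{m,u}(z),\qquad R_{k,u}\le R_{k,m}R_{m,u}.\tag{A.2}$$

The response $Z_{k,u}$ is the sum of $\prod_ia_{t_i}b_{t_i}^{t_i-t_{i-1}-1}$ over paths $k=t_0<\dots<t_\ell=u$. It depends only on $U_{k+1},\dots,U_u$. Splitting a path at its first point after $m$, where $k\le m<u$, gives
$$Z_{k,u}=\sum_{t=m+1}^ua_tb_t^{t-m-1}S_{k,m}(b_t)\,Z_{t,u}.\tag{A.3}$$
For a solution of (2.1), put $V_t(z)=\sum_{j\ge0}z^jX_{t-j}$. Then $X_t\ge w_0Z_t$ for $t\ge0$, and
$$X_0=\sum_{t=-n}^0w_tZ_{t,0}+\sum_{t=-n}^0a_tb_t^{t+n}V_{-n-1}(b_t)Z_{t,0}.\tag{A.4}$$
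The series (3.2) is a stationary ergodic solution whenever it converges.

**Removing long memories.** For an integer $K\ge1$, let $z_K=1-1/K$. A superscript $K$ means that $a_t$ is replaced by $a_tI(L_t\le K)$. For this model, (A.2) holds with $z'=z_K$. Splitting a path at its first point $t\ge1$ with $L_t>K$ gives
$$Z_u=Z_u^K+\sum_{t=1}^uI(L_t>K)\,a_tS^K_{t-1}(b_t)Z_{t,u}.$$
Put $\Theta_K(s)=\sum_{t\ge1}E[a_t^sS^K_{t-1}(b_t)^s;L_t>K]$. If $E(a^s)<\infty$ and $\Theta_K(s)<1$, then summing $s$th moments over $u\le N$ and letting $N\to\infty$ gives
$$\chi(s)\le\{1-\Theta_K(s)\}^{-1}\sum_tE[(Z_t^K)^s].\tag{A.5}$$

**Discounting.** To discount by $\epsilon>0$ is to multiply both $a_t$ and $b_t$ by $e^{-\epsilon}$. This multiplies $Z_{k,t}$ by $e^{-\epsilon(t-k)}$ and lowers $\gamma$ by $\epsilon$.

**The deficit of a state.** Suppose $g=E\log R<\infty$. For a nondecreasing $S:(0,1]\to(0,\infty)$, define
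$$Y(S)=\sum_{t\ge1}a_tb_t^{t-1}S(b_t)R_{t,\infty},\qquad d(S)=g-E\log Y(S).$$
By (A.3), $Y(1)=R-1$. Likewise, for a finite stopping time $\sigma$, the law of $\sum_{u>\sigma}Z_u$ given $\mathcal G_\sigma$ is that of $Y(S)$ at $S=S_\sigma$. Thus the deficit $d(S)$ measures how far the future response of $S$ falls short of that of a unit impulse. It is nonincreasing in $S$, and $d(cS)=d(S)-\log c$.

## B Technical proofs

### B.1 Proofs of Theorems 2.1 and 3.1

*Proof of Theorem 2.1.* Under Assumption 2, each $\alpha_1\beta_1^j$ is nondecreasing, which gives sufficiency.

If Assumption 2 fails, by continuity and symmetry we may suppose that $\beta_1(\tau_1)>\beta_1(\tau_2)$ for some $0.5<\tau_1<\tau_2$. Choose $k$ with $\alpha_1(\tau_1)\beta_1(\tau_1)^k\ge2\alpha_1(\tau_2)\beta_1(\tau_2)^k$. By Lemma B.1, $V_0$ is finite, increasing and continuous on $[0,1)$.

If $X_1=\dots=X_k=0$, the right side of (1.1) at time $k+1$ and level $\tau_1$, minus that at level $\tau_2$, is at least
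$$\tfrac12\alpha_1(\tau_1)\beta_1(\tau_1)^kX_0-\omega(\tau_2).$$
This is positive with positive probability. Given the past, $(X_1,\dots,X_k)$ is a continuous function of $(U_1,\dots,U_k)$ that vanishes at $(0.5,\dots,0.5)$. Hence the quantiles cross with positive probability. ∎

*Proof of Theorem 3.1.* The first claim is part of Lemma B.1. Suppose $\gamma\le0$. Replace $a_t$ by $\min(a_t,1)$ and discount by $\epsilon$. The resulting exponent is negative, so $g<\infty$ by Lemma B.2. Since $d(1)\ge0$, Lemma B.3 with $S=1$ and $\eta=0$ gives
$$E[e^{-\epsilon}\min(a,1)/(v+\epsilon)]\le8 .$$
Let $\epsilon\downarrow0$ and use $L\le1+1/v$ to obtain the first bound. The second follows from (A.1). ∎

### B.2 Proof of Theorem 3.2

**(I) Statement (iv) implies (i) and (ii).** The term $i=n$ of $\kappa_n(s)$ shows that $E(a^sL)<\infty$, so (3.1) holds. By (A.3) with $m=n$,
$$\sum_{u\le N}E(Z_u^s)\le\sum_{u\le n}E(Z_u^s)+\kappa_n(s)\sum_{u\le N}E(Z_u^s).$$
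Hence $\chi(s)<\infty$, and (3.2) has $s$th moment at most $E(w^s)\chi(s)$.

Multiplying $a_t$ by $\lambda>1$ multiplies $\kappa_n(s)$ by at most $\lambda^{s(n+1)}$. For $\lambda$ close to one the scaled model therefore has $R<\infty$, so $\gamma(\lambda)\le0$.

**(II) Statement (i) implies (iii).** Let $E(X_0^s)<\infty$ with $s\le1$. Then $E(w^s)<\infty$ and $E(Z_t^s)\le E(X_0^s)/E(w^s)$. By (A.2) and Markov's inequality, for $H>0$,
$$\Pr\{T(H)\le n\}^k\le\Pr\Big(\max_{t\le kn}Z_t>e^{kH}\Big)\le Ckn\,e^{-skH}.$$
Take $k$th roots and let $k\to\infty$, then $n\to\infty$. This gives $\Pr(\sup_tZ_t>x)\le x^{-s}$ for $x>1$.

The variables $a_tb_t^{t-1}\le Z_t$ are independent, so
$$\sum_{t\ge1}\Pr(ab^{t-1}>x)\le-\log(1-x^{-s}).$$
If $a>ex$, at least $\max(1,1/v)\ge L/2$ values of $t$ satisfy $ab^{t-1}>x$. Thus $E[L;a>ex]\le Cx^{-s}$ for $x\ge2$. Since $E(L)<\infty$ by Theorem 3.1, (3.1) holds for every $r<s$.

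**(III) Statement (iii) implies (iv).** We show that $\chi(s)<\infty$ for all small $s$. Then $\kappa_n(s)$ is the convolution of a summable sequence with a sequence tending to zero, so $\kappa_n(s)\to0$.

This also proves uniqueness. For a solution with a fractional moment and small $s$, the last sum in (A.4) has $s$th moment at most $E(X_0^s)\kappa_n(s)$.

*Step 1: $\Pr(R<\infty)>0$.* If $E(aL)\le1$, use Lemma B.5. Otherwise choose $A$ and $\eta>0$ with
$$\sum_{j\ge1}e^{-\eta j}E[\min(a,A)b^{j-1}]\ge1 .$$
Let $\hat Z_t\le Z_t$ be the responses with $a_t$ truncated at $A$. The renewal equation for their means gives $\sum_te^{-\eta t}E\hat Z_t=\infty$. Also $\hat Z_t\le(1+A)^t$. Hence, for $s_1<1$ close to one, the sequence $E(Z_t^{s_1})\ge e^{-\eta t/2}E\hat Z_t$ is unbounded.

Fix $s_0\in(s_1,1)$. Since $E\sup_tZ_t^{s_1}=\infty$, some $H_0>0$ has $\Pr\{T(H_0)<\infty\}>e^{-s_0H_0}$. Lemma B.4 with $s=1$ now shows that $R<\infty$ almost surely on $\{\sup_tZ_t<\infty\}$.

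*Step 2: $E(R^s)<\infty$ for small $s$.* Choose $H>0$ with $\Pr(R>e^H)<1$, and let $\rho=\inf\{t:R_{0,t}>e^H\}\le T(H)$.

The variable $R_{0,\rho}$ has a fractional moment. Indeed, if $\Pr\{T(H_0)<\infty\}>e^{-rH_0/2}$ for some $H_0>0$, this follows from Lemma B.4. Otherwise $\sup_tZ_t$ has a fractional moment, and $R_{0,\rho}\le e^H+\sup_tZ_t$.

By dominated convergence, $\theta=E[R_{0,\rho}^s;\rho<\infty]<1$ for small $s$. By (A.2), $E(R_{0,N}^s)\le e^{sH}+\theta E(R_{0,N}^s)$ for every $N$. This proves the claim.

*Step 3: $\chi(s)<\infty$ if $s\le r$ and $E(R^s)<\infty$.* Choose an integer $A$ with
$$e^{-sA}E(R^s)+E\Big[\Big(\sum_{t>A}Z_t\Big)^s\Big]\le\tfrac12 .$$
For any $K$, put $n=2AK$. Since $z_K^{AK}\le e^{-A}$, we have $E[S_n^K(z_K)^s]\le1/2$. Thus, by (A.2), uniformly in $K$,
$$E[S_t^K(z_K)^s]\le2^{-\lfloor t/n\rfloor}E(R^s)\le Ce^{-ct/K}.\tag{B.1}$$
The block sums $M_i=\sum_{in\le t<(i+1)n}Z_t^K$ satisfy $M_i\le S^K_{in}(z_K)R_{in,\infty}$, so $E(M_i^s)\le2^{-i}E(R^s)$. For $z_K<z<1$ it follows that
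$$\sum_tE[S_t^K(z)^s]\le\Big(n+\frac1{1-z^s}\Big)\sum_iE(M_i^s)\le\frac C{1-z}.$$
Therefore $\Theta_K(s)\le CE[a^sL;L>K]<1$ for large $K$. Now (A.5) and (B.1) give $\chi(s)<\infty$.

**(IV) Statement (ii) implies (iii).** Fix $\lambda>1$ with $\gamma(\lambda)\le0$. Suppose, for a contradiction, that $\sup_tZ_t=\infty$ almost surely.

In the rest of this proof, every quantity refers to the model discounted by $\epsilon\in(0,\epsilon_0]$. A prime means that $a_t$ is also multiplied by $\lambda$. Neither the constants nor the meaning of "large" depend on $\epsilon$.

Before discounting, $T(1)<\infty$ almost surely. So we can choose $n$ and $\epsilon_0$ with $\Pr\{T(1)\le n\}\ge e^{-r/2}$ for all $\epsilon\le\epsilon_0$. Lemma B.4 gives
$$E\big(R_{0,T(H)}^r\big)\le Ce^{rH},\qquad H\ge0.\tag{B.2}$$
We shall prove that $\Pr\{T(H)<\infty\}\le CH^{-c}$ for large $H$. Letting $\epsilon\downarrow0$ then gives the contradiction.

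The idea is that a rise of $\log Z$ by $h$ forces a rise of $\log Z'$ by $h^{1+\delta}$ for some $\delta>0$. The primed model can seldom rise that far before its deficit becomes large. Once the deficit is large, $Z$ can recover only through an even larger rise.

*Step 1: estimates at a stopping time.* The primed exponent is negative, so $g'<\infty$ by Lemma B.2. Put $D_t=d'(S_t')$. It has three properties:

- $D_0=E\log\{R'/(R'-1)\}$ is at most its value at $\epsilon=\epsilon_0$.
- $D_t\le D_{t-1}+C$, because $S_t'(z)\ge zS'_{t-1}(z)$ and $b$ is bounded below.
- $D_t\ge D_0-\log S_t'(\bar b)\to\infty$.

Hence $\sigma(x)=\inf\{t:D_t\ge x\}$ is finite and tends to infinity with $x$. For large $x$, which we assume below, $D_{\sigma(x)}\le2x$.

Write $\sigma=\sigma(x)$. Let $T$ be a stopping time with $Z_T'\ge1$ on $\{T<\infty\}$. Use $R'\ge Z_T'R'_{T,\infty}$ on $\{T\le\sigma\}$, and $R'\ge\sum_{u>\sigma}Z'_u$ on its complement. Taking expected logarithms gives
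$$g'\ge E[\log Z_T'+g';T\le\sigma]+E[g'-D_\sigma;\sigma<T].$$
The term $g'$ cancels, leaving
$$E[\log Z_T';T\le\sigma(x)]\le2x\Pr\{\sigma(x)<T\}.\tag{B.3}$$
In particular, for $G>0$,
$$\Pr\Big(\max_{t\le\sigma(x)}\log Z_t'\ge G\Big)\le2x/G.\tag{B.4}$$

For $t>\sigma$ put $f_t=a_tb_t^{t-\sigma-1}S_\sigma(b_t)$. By (A.3), $Z_u=\sum_{\sigma<t\le u}f_tZ_{t,u}$ for $u>\sigma$. We claim that, for $1\le h\le x/2$,
$$\Pr\Big(\max_{t>\sigma}f_t\ge e^{-h}\,\Big|\,\mathcal G_\sigma\Big)\le C(h/x+e^{-ch})\quad\text{on }\{R_{0,\sigma}\le e^h\}.\tag{B.5}$$
Fix $S=S_\sigma$ and let $(a,b)$ be an independent copy of the coefficients. The probability is at most the expected number of $j\ge0$ with $ab^jS(b)\ge e^{-h}$. This number is zero unless $aS(b)\ge e^{-h}$, and it is at most $C(h+\log^+a)/v$.

The event $\{a>e^h\}$ contributes at most $Ce^{-rh/2}$, by (3.1). Since $S_\sigma\le S'_\sigma$, we have $d'(S)\ge x\ge2h$. Lemma B.3 for the primed model, with $\eta=1/2$, gives
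$$E[1/v;\,aS(b)\ge e^{-h}]\le32/x .$$
So the event $\{a\le e^h\}$ contributes at most $Ch/x$, which proves (B.5).

Finally, at most $1+1/v$ of the numbers $\log\{ab^jS(b)\}$ lie in any unit interval. Hence, for nonincreasing $\psi\ge0$,
$$E\Big[\sum_{t>\sigma}\psi(-\log f_t)I(f_t<e^{-h})\,\Big|\,\mathcal G_\sigma\Big]\le C\sum_{j\ge0}\psi(h+j).\tag{B.6}$$

*Step 2: the primed gain has a heavy tail.* Let $T=T(1)$ and $\xi=\log Z'_T$, with $\xi=\infty$ if $T=\infty$. Then $\xi\ge1$. Put $q(x)=\Pr\{\sigma(x)<T\}$ and $J(x)=E\min(\xi,x)$. By (B.3),
$$1\le J(x)\le3xq(x).\tag{B.7}$$

Choose $\mu\in(0,1)$ with $\mu^r\kappa_0(r)\le1/2$ for all $\epsilon$. A circle means that $a_t$ is multiplied by $\mu$. By the inequality in (I), $E[(R^\circ)^r]\le2$. Let $\vartheta\in(0,1)$ satisfy $\mu^\vartheta\lambda^{1-\vartheta}=1$. Hölder's inequality for the sum over paths gives
$$Z_t\le(Z_t^\circ)^\vartheta(Z_t')^{1-\vartheta}.$$

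Take $h=\eta x$ with a small fixed $\eta>0$. Apply (B.5), and apply (B.6) with $\psi(z)=e^{-rz}$ together with Markov's inequality. On $\{R_{0,\sigma}\le e^h\}$ and for large $x$, we obtain
$$\Pr\Big(\sum_{t>\sigma}f_tR^\circ_{t,\infty}>e^{-h/2}\,\Big|\,\mathcal G_\sigma\Big)\le C(\eta+e^{-ch})\le\tfrac12 .$$
If $\sigma<T<\infty$ and this sum is at most $e^{-h/2}$, then $Z_T^\circ\le e^{-h/2}$ by (A.3). Since $Z_T>1$, this forces $\xi\ge\vartheta h/2$. The same inequality is trivial if $T=\infty$.

By (B.2) and (B.7), $\Pr(\sigma<T,R_{0,\sigma}>e^h)\le Ce^{-r\eta x}\le q(x)/2$ for large $x$. With $c_1=\vartheta\eta/2$ we conclude that
$$\Pr(\xi\ge c_1x)\ge q(x)/4\ge J(c_1x)/(12x).$$
Put $\delta=c_1/12<1$. Then $x\Pr(\xi\ge x)\ge\delta J(x)$ for large $x$. Since $\dot J(x)=\Pr(\xi\ge x)$ almost everywhere, integration gives $J(x)\ge cx^\delta$. Therefore
$$\Pr(\xi\ge x)\ge cx^{\delta-1}\quad\text{for large }x.\tag{B.8}$$

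*Step 3: rises are amplified.* Call a time $k$ *$h$-bad* if there is $u\ge k$ with
$$Z_{k,u}>e^h\quad\text{and}\quad\max_{k\le t\le u}\log Z'_{k,t}<h^{1+\delta}.$$
This event depends only on $U_{k+1},U_{k+2},\dots$. We claim that, for large $h$,
$$\Pr(k\text{ is }h\text{-bad})\le C\exp(-ch^{\delta^2}).\tag{B.9}$$

Let $T_0=k$, and let $T_i$ be the first $t>T_{i-1}$ with $Z_{T_{i-1},t}>e$. Put $\xi_i=\log Z'_{T_{i-1},T_i}$ and $\varrho_i=R_{T_{i-1},T_i}$, with $\xi_i=\infty$ if $T_i=\infty$. After the first infinite $T_i$, continue with independent copies. The pairs $(\xi_i,\varrho_i)$ are then i.i.d. copies of $(\xi,R_{0,T(1)})$.

Take $N=\lfloor c_2h\rfloor$ with $c_2$ small. By (B.2), $\prod_{i\le N}\varrho_i\le e^h$ except with probability $C^Ne^{-rh}\le e^{-ch}$. By (B.8), some $i\le N$ has $\xi_i\ge h^{1+\delta}$ except with probability $\exp(-ch^{\delta^2})$.

Suppose both events occur, and take the first such $i$, so that $T_{i-1}<\infty$. By (A.2), $R_{k,T_i}\le e^h$. Any $u$ with $Z_{k,u}>e^h$ therefore exceeds $T_i$. In that case $T_i$ is finite and $\log Z'_{k,T_i}\ge\xi_1+\dots+\xi_i\ge h^{1+\delta}$. So $k$ is not $h$-bad, which proves (B.9).

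*Step 4: summation over scales.* Let $H$ be large and $x_0=H^{1+\delta/2}$. By (B.9) and (B.4),
$$\Pr\{T(H)\le\sigma(x_0)\}\le\Pr(0\text{ is }H\text{-bad})+2H^{-\delta/2}\le CH^{-\delta/2}.$$
Now let $x\ge x_0$, write $x=h^{1+\delta/2}$, and let $\sigma=\sigma(x)$. Consider the event $\{\sigma(x)<T(H)\le\sigma(2x)\}$, and discard from it the following four events.

1. $R_{0,\sigma}>e^{2h}$. By (B.2), this removes probability at most $Ce^{-rh}$.
2. Some $f_t\ge e^{-2h}$. By (B.5), this removes at most a further $Ch^{-\delta/2}$.
3. $\sum_tf_t^{1/2}I(f_t<e^{-2h})\ge1$. By (B.6), this has probability at most $Ce^{-h}$.
4. Some $t>\sigma$ with $f_t<e^{-2h}$ is $h_t$-bad, where $h_t=-\frac12\log f_t$. Since $f_t$ is $\mathcal G_t$-measurable, (B.9) and (B.6) bound this probability by $Ch^{-\delta/2}$.

On what remains, $\sum_{\sigma<t\le T(H)}f_tZ_{t,T(H)}=Z_{T(H)}>1$ and $\sum_tf_t^{1/2}<1$. Hence some $t\in(\sigma,T(H)]$ has $Z_{t,T(H)}>f_t^{-1/2}=e^{h_t}$, where $h_t>h$. This $t$ is not $h_t$-bad. So for some $u\le T(H)\le\sigma(2x)$,
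$$\log Z'_u\ge\log f_t+\log Z'_{t,u}\ge h_t^{1+\delta}-2h_t\ge\tfrac12h^{1+\delta}.$$
By (B.4), this has probability at most $8h^{-\delta/2}$. Therefore
$$\Pr\{\sigma(x)<T(H)\le\sigma(2x)\}\le Ch^{-\delta/2}.$$
Summing over $x=2^jx_0$, $j\ge0$, gives $\Pr\{T(H)<\infty\}\le CH^{-\delta/2}$, as required. ∎

### B.3 Proofs of Corollary 3.1 and Theorem 3.3

*Proof of Corollary 3.1.* The scaled model has threshold $\lambda_c/\lambda$, so (i) and (ii) follow from Theorem 3.2. Part (iii) follows from Theorem 3.1, together with $X_t\ge w_0Z_t$ and $S_n(\bar b)\le\sum_{t\le n}Z_t$.

For small $\lambda$ the scaled model has $\kappa_0(r)<1$, so $\lambda_c>0$. If $E(aL)<\infty$, the model scaled by $1/E(aL)$ satisfies Theorem 3.2(iii) by Lemma B.5. Hence $\lambda_cE(aL)>1$, which is trivial if $E(aL)=\infty$. The last bound follows from Theorem 3.1 by letting $\lambda\uparrow\lambda_c$. ∎

*Proof of Theorem 3.3.* If $\beta_1$ is Lipschitz and $\bar b=1$, then $E(L)=\infty$. By Theorem 3.1, $\gamma>0$ and there is no stationary solution. So we may assume $\bar b<1$.

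Suppose a stationary solution exists. By Lemma B.1, $V_t(\bar b)<\infty$. In particular $\sum_j\bar b^jw_{-j}<\infty$, so $E\log^+w<\infty$ by the Borel–Cantelli lemma.

Put $\epsilon_t=w_t/V_t(\bar b)>0$. On $[0,\bar b]$ we have $A_tV_{t-1}=V_t-w_t\le(1-\epsilon_t)V_t$. Since $V_0\ge w_0$, iteration gives
$$w_0S_n(\bar b)\le V_n(\bar b)\exp\Big(-\sum_{t=1}^n\epsilon_t\Big).$$
By the ergodic theorem, $n^{-1}\sum_{t\le n}\epsilon_t$ has an almost surely positive limit. Also $n^{-1}\log V_n(\bar b)\to0$ in probability. Hence $\gamma<0$.

Conversely, let $\gamma<0$ and $E\log^+w<\infty$. The subadditive ergodic theorem also gives $n^{-1}\log S_{-n,0}(\bar b)\to\gamma$, so (3.2) converges. For any stationary solution, the last sum in (A.4) is at most $V_{-n-1}(\bar b)Z_{-n-1,0}$. This tends to zero in probability, which proves uniqueness. The moment claim follows from Lemma B.2. ∎

### B.4 Proofs of Theorem 4.1 and Corollary 4.1

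*Proof of Theorem 4.1.* We use a two-stage coupling; see Doukhan and Neumann (2019) for a related construction in finite-order models.

Give a second process $\tilde y$ an independent stationary past up to time 0. Drive both processes by the same $U_1,\dots,U_n$. After time $n$, couple their one-step conditional laws maximally. Each process has the stationary law, and $\tilde y$ is independent of $(y_t)_{t\le0}$. The coupling inequality (Berbee, 1979) gives
$$\beta(n+1)\le\Pr(y_t\ne\tilde y_t\text{ for some }t>n).$$

*Distance between the states.* Let $K_n\le K_{n+1}\le\cdots$ be positive integers. Let $B_t$ be the event that $L_1,\dots,L_n\le K_n$ and $y_j=\tilde y_j$ for $n<j<t$. Fix $t>n$ and write $K=K_t$. Put
$$W_m=\sum_{j\ge0}z_{2K}^j|X_{m-j}-\tilde X_{m-j}|.$$
On $B_t$, the triangle inequality in (2.1) gives $W_{t-1}\le z_{2K}^{t-1-n}W_0S_n^{2K}(z_{2K})$. For small $s$, (B.1) and independence then give
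$$E[W_{t-1}^s;B_t]\le CKe^{-ct/K},\qquad E[V_{t-1}(z_{2K})^s]\le CK.\tag{B.10}$$

*Distance between the conditional laws.* Let $Q$ and $\tilde Q$ be the conditional quantile functions at time $t$. For $\epsilon\in(0,1]$, the set $\mathcal J=\{\tau:\Delta(\tau)\ge\epsilon,\ \beta_1(\tau)\le z_K\}$ consists of at most two intervals. Its complement has length at most $4\epsilon+\Pr(L>K)$.

By Taylor's formula, a power series $P$ with nonnegative coefficients satisfies $P^{(k)}(z)\le k!(2K)^kP(z_{2K})$ for $0\le z\le z_K$. Together with Assumptions 2 and 3, this shows that on $\mathcal J$
$$\dot Q\ge\ell:=c\epsilon^p,\qquad|\ddot Q|\le M:=C(K/\epsilon)^C\{1+V_{t-1}(z_{2K})\},$$
$$|Q-\tilde Q|+|\dot Q-\dot{\tilde Q}|\le\zeta:=C(K/\epsilon)^CW_{t-1}.$$

If $\tau\in\mathcal J$ is farther than $\zeta/\ell$ from the endpoints of its interval, there is $\tau^*$ in that interval with $Q(\tau^*)=\tilde Q(\tau)$ and $|\tau^*-\tau|\le\zeta/\ell$. The ratio of the two conditional densities at this point is
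$$\dot{\tilde Q}(\tau)/\dot Q(\tau^*)\ge1-\zeta/\ell-M\zeta/\ell^2 .$$
Integrating over such $\tau$ bounds the overlap of the two laws from below. Their total variation distance is therefore at most
$$\Pr(L>K)+4\epsilon+\min\{1,\,5\zeta/\ell+M\zeta/\ell^2\}.$$

*Upper bounds.* Use $\min(1,x)\le x^{s/2}$, the Cauchy–Schwarz inequality and (B.10). This gives
$$\Pr(B_t,\,y_t\ne\tilde y_t)\le\Pr(L>K)+4\epsilon+C(K/\epsilon)^Ce^{-ct/K}.$$
Choose $\epsilon=e^{-c't/K}$ with $c'$ small, and sum over $t$ to obtain
$$\beta(n+1)\le n\Pr(L>K_n)+\sum_{t>n}\big\{\Pr(L>K_t)+CK_t^Ce^{-ct/K_t}\big\}.$$

For (i), take $K_t$ constant and larger than $1/(1-\bar b)$. For (ii), take $K_t=\lceil t/(A\log t)\rceil$ for $t\ge3$. By choosing $A$ large, $K_t^Ce^{-ct/K_t}$ decays faster than any prescribed power of $t$. If $E(L\log L)<\infty$, the nonincreasing sequence $\Pr(L>K_t)$ is summable, so the bound tends to zero. If $\Pr(L>x)=O(x^{-\nu})$, the bound is $O(n^{1-\nu}\log^\nu n)$.

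*Lower bound.* The quantile function is strictly increasing, so $U_0$ is $\mathcal F_0$-measurable. Let $\mathcal J_1=(0.6,0.7)$ and $\mathcal J_2=(0.8,0.9)$. Moving $U_0\in\mathcal J_1$ to $U_0+0.2$ does not decrease $a_0$ or $b_0$, and it increases $w_0$ by at least $c_0=\omega(0.8)-\omega(0.7)$. By (3.2), it increases $X_n$ by at least $c_0a_nb_n^{n-1}$. Hence, for $A>0$,
$$\begin{aligned}2A\,\alpha(n)&\ge\operatorname{cov}\{\min(X_n,A),\,I(U_0\in\mathcal J_2)-I(U_0\in\mathcal J_1)\}\\&\ge c_0E[a_nb_n^{n-1};X_n\le A,\,U_0\in\mathcal J_2].\end{aligned}$$
Given $0<z<\bar b$, choose $\eta>0$ with $\pi=\Pr(a>\eta,b>z)>0$. Choose $A$ with $\Pr(X_0>A)\le\pi/20$. The last expectation is then at least $\eta z^{n-1}\pi/20$, which proves (iii). ∎

*Proof of Corollary 4.1.* Assumption 3 gives $|\omega|+|\alpha_1|\le C\Delta^{-p}$, so $E(w^r+a^r)<\infty$ for small $r$. Apply Theorems 3.3 and 4.1(i). ∎

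### B.5 Lemmas for Theorems 2.1–4.1

Lemmas B.2–B.4 use only that the $(a_t,b_t)$ are i.i.d. with $a_t>0$ and $c\le b_t<1$. They therefore apply after scaling, discounting, or truncating $a_t$ from above.

**Lemma B.1.** *Under Assumption 1, a stationary solution satisfies $V_t(z)<\infty$ for all $z<1$, almost surely. If Assumption 2 also holds, then $\gamma\le0$.*

**Lemma B.2.** *If $\gamma<0$ and $E(a^r)<\infty$ for some $r>0$, then $\chi(s)<\infty$ for all small $s$. In particular, $E\log R<\infty$.*

**Lemma B.3.** *Suppose $E\log R<\infty$, and let $S:(0,1]\to(0,\infty)$ be nondecreasing. Then $d=d(S)$ is finite. If $d\ge0$ and $0\le\eta<1$, then*
$$E\Big[\frac{\min\{1,\,aS(b)e^{\eta d}\}}{v}\Big]\le\frac8{(1-\eta)^2(1+d)}.$$

**Lemma B.4.** *Suppose $\Pr\{T(H_0)\le n\}\ge e^{-s_0H_0}$, where $H_0>0$ and $0<s_0<s\le1$. Then, for all $H\ge0$,*
$$E\sum_{t<T(H)}Z_t^s\le Ce^{sH},\qquad E\big(R_{0,T(H)}^s\big)\le C\{1+E(a^sL)/s\}e^{sH},$$
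*where $C$ depends only on $H_0$, $n$, $s_0$ and $s$.*

**Lemma B.5.** *Under Assumptions 1 and 2, if $E(aL)\le1$, then $R<\infty$ almost surely.*

*Proof of Lemma B.1.* Choose $z>0$ with $\Pr(b\ge z)>0$. Almost surely there are arbitrarily large $u$ with $b_u\ge z$, and for these $V_{u-1}(z)\le X_u/a_u$. Thus $V_t(z)<\infty$ for all $t$.

The increments of $\log V_t(z)$ are stationary and at least $\log z$. By the ergodic theorem, $n^{-1}\log V_{\pm n}(z)$ converges almost surely in $[-\infty,\infty]$. By stationarity the limit is zero. Therefore $\limsup_{|t|\to\infty}|t|^{-1}\log X_t\le0$. This gives the first claim, and the second follows from $Z_t\le X_t/w_0$. ∎

*Proof of Lemma B.2.* This is the argument of Berkes et al. (2003). Choose $n$ with $E\log S_n(\bar b)<0$. Since $S_n(\bar b)$ has a fractional moment, $E[S_n(\bar b)^s]<1$ for small $s$. By (A.2), $E(Z_t^s)\le E[S_t(\bar b)^s]$ decays geometrically. ∎

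*Proof of Lemma B.3.* Put
$$f_t=a_tb_t^{t-1}S(b_t),\qquad Y_u=\sum_{t\ge u}f_tR_{t,\infty},\qquad d_u=g-E\log Y_u .$$
The sequence $d_u$ is nondecreasing. Also $d_1=d>-\infty$, because $Y_1\le S(1)R$.

Choose $c_0\in(0,1)$ such that $\{aS(b)\ge c_0,\ b\ge c_0\}$ has positive probability. Let $\rho$ be the first $t\ge u$ at which this event occurs. Then $Y_u\ge c_0^\rho R_{\rho,\infty}$ and $E\log R_{\rho,\infty}=g$. Hence $d_u\le C_Su$ for a finite constant $C_S$.

We have $Y_u=f_uR_{u,\infty}+Y_{u+1}$, where $f_u$ is independent of $(R_{u,\infty},Y_{u+1})$. The map $(p,q)\mapsto\log(fe^p+e^q)$ is convex. Jensen's inequality gives $E\log Y_u\ge E\log(f_ue^g+e^{g-d_{u+1}})$, that is,
$$d_{u+1}-d_u\ge E\log(1+f_ue^{d_{u+1}}).$$
Put $x_u=1+d_{u+1}$. Since $(x_u-x_{u-1})/x_u^2\le1/x_{u-1}-1/x_u$, summation yields
$$E\sum_{u\ge1}\frac{\log\{1+aS(b)e^{d_{u+1}-v(u-1)}\}}{x_u^2}\le\frac1{1+d}.\tag{B.11}$$

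Fix $(a,b)$ and let $\theta=\min\{1,aS(b)e^{\eta d}\}$. Call $u$ *early* if $v(u-1)\le(1-\eta)x_u/2$; in particular, $u=1$ is early. We use $d\le d_{u+1}$ and the elementary bounds $\log(1+\theta z)\ge\theta\log(1+z)$ and $\log(1+e^z)\ge\log2+z/2$. For early $u$, the numerator in (B.11) is at least
$$\theta\log\big\{1+e^{(1-\eta)x_u/2-1}\big\}\ge\theta(1-\eta)x_u/4 .$$

If every $u$ is early, the sum in (B.11) diverges, because $x_u=O(u)$. Otherwise let $N+1$ be the first index that is not early. Then $x_u\le x_{N+1}<2vN/(1-\eta)$ for $u\le N$. The first $N$ terms therefore sum to at least $\theta(1-\eta)^2/(8v)$. Substituting this bound in (B.11) proves the lemma. ∎

*Proof of Lemma B.4.* Write $T=T(H)$, and let $N_j$ be the number of $t<T$ with $Z_t>e^{H-jH_0}$. From any such $t$, (A.2) shows that $T\le t+jn$ with conditional probability at least $e^{-s_0jH_0}$. Hence
$$e^{-s_0jH_0}E(N_j)\le\sum_t\Pr(t<T\le t+jn)\le jn .$$
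The first bound follows from $\sum_{t<T}Z_t^s\le\sum_{j\ge1}e^{s\{H-(j-1)H_0\}}N_j$. For the second, take expectations in
$$Z_T^sI(T<\infty)\le\sum_{i\ge0}I(i<T)Z_i^s\sum_{t>i}a_t^sb_t^{s(t-1-i)} .$$
∎

*Proof of Lemma B.5.* The means $E(Z_t)$ solve a renewal equation with weights $E(ab^{j-1})$ of total mass $E(aL)$. Thus $E(R)<\infty$ if $E(aL)<1$. Suppose $E(aL)=1$. We show that $\chi(1/2)<\infty$.

*Case $\bar b<1$.* Put
$$F_t=\int_0^1\frac{|\alpha_1(\tau)|}{1-\beta_1(\tau)}S_t(\beta_1(\tau))\,d\tau,\qquad G_t=E(Z_t\mid\mathcal G_{t-1}).$$
Then $Z_t\le F_t$, $F_t=F_{t-1}+Z_t-G_t$ and $G_t\ge(1-\bar b)F_{t-1}$.

Choose $\eta\in(0,1/4)$ with $\alpha_1(0.5+\eta)\le\frac12\int_{3/4}^1\alpha_1$. By monotonicity, $Z_t\le G_t/2$ when $U_t\in(0.5,0.5+\eta)$. So $\zeta_t=F_t/F_{t-1}$ has conditional mean one, and it is at most $(1+\bar b)/2$ with conditional probability at least $\eta$. Hence
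$$E(\zeta_t^{1/2}\mid\mathcal G_{t-1})=1-\tfrac12E\{(\zeta_t^{1/2}-1)^2\mid\mathcal G_{t-1}\}\le1-c .$$
Thus $E(Z_t^{1/2})\le(1-c)^t$.

*Case $\bar b=1$.* For large $K$, put $\delta=E[aL;L>K]>0$ and $\Lambda=E[aL^2;L\le K]$. By dominated convergence, $\delta\to0$ and $\Lambda/K\to0$ as $K\to\infty$.

Fix $z<1$ with $\ell=1/(1-z)>K$, and let $\theta=\frac14\min(1/\ell,\delta/\Lambda)$. For $L\le K$,
$$\sum_{j\ge1}b^{j-1}(1+\theta)^j\le L+2\theta L^2 .$$
So the renewal weights of $(1+\theta)^tE(Z_t^K)$ have total mass at most $1-\delta+2\theta\Lambda\le1-\delta/2$. It follows that $\sum_t(1+\theta)^tE[S_t^K(z)]\le4\ell/\delta$. By Jensen's and the Cauchy–Schwarz inequalities,
$$\sum_tE[S_t^K(z)^{1/2}]\le\Big(\frac{8\ell}{\delta\theta}\Big)^{1/2}\le C\ell\big\{\delta^{-1/2}+\delta^{-1}(\Lambda/K)^{1/2}\big\}.$$
In particular, $\sum_tE[(Z_t^K)^{1/2}]<\infty$. By (A.1), $a^{1/2}\le Ca$ on $\{L>K\}$. Therefore
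$$\Theta_K(1/2)\le C\{\delta^{1/2}+(\Lambda/K)^{1/2}\}<1$$
for large $K$, and (A.5) gives $\chi(1/2)<\infty$. ∎
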